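\documentclass[a4paper,11pt]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\providecommand{\cov}{\mathrm{cov}}

\begin{document}

\title{A note on normal equations for robust covariance plug-in methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nordhausen and Tyler showed that a symmetrized scatter matrix is a valid substitute for the covariance matrix in independent components analysis, observational regression and graphical modeling. This note derives their result, in full, from one identity for the off-diagonal block of a scatter matrix. One substitution in the identity gives block diagonality; this is the familiar sign-change argument. A second substitution gives the normal equations of regression. The theorem on graphical models is then a special case of these equations, so that no partitioned matrix has to be factored or inverted. The shorter argument also needs weaker assumptions.\\

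\noindent\textbf{Keywords}: Block independence; Graphical model; Normal equations; Observational regression; Scatter matrix; Symmetrization.
\end{abstract}

\section{Introduction}

For random vectors $x$ and $y$ with finite second moments, the covariance satisfies
\[
\cov(x,\;c+B^Tx\pm y)=\cov(x)B\pm\cov(x,y),
\]
and $\cov(x,y)=0$ when $x$ and $y$ are independent. Several multivariate methods need nothing beyond these two facts. Such a method remains valid when a robust scatter matrix is plugged in, as long as both facts survive the replacement.

\citet{NT} pointed out that the second fact fails for many popular scatter matrices. Their main result is that symmetrization restores it, and thereby validates the plug-in approach to independent components analysis, regression and graphical modeling. In the numbering of their arXiv version, the result consists of a block diagonality theorem (Theorem 2, with Theorem 1 and Corollary 1), a regression theorem (Theorem 3) and a theorem on precision matrices (Theorem 4). Each has its own argument. The first uses a family of block sign changes. The second is reduced to the case of zero slope by an equivariance lemma for regression coefficients. The third writes the scatter matrix as a product of three partitioned matrices, inverts them and multiplies out.

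Sign changes were used for independent components by \citet{OSE}; see also \citet{TCDO}. The shortest version known to us is that of \citet[Lemma 2.4(ii) and Remark 2.6]{DPS}. Our proof of block diagonality is the same two-line idea, and for that step alone we claim no improvement over theirs. The simplification concerns the result as a whole. The displayed identity holds for \emph{every} scatter matrix, the sign change is one instance of it, and a second instance replaces both of the other arguments.

The identity is stated in section \ref{S2}. Section \ref{S3} applies it to independent blocks, and sections \ref{S4}--\ref{S6} take up the three methods in turn. The appendix contains the proofs, none of which relies on a cited result.

\section{Scatter matrices and affine equivariance}\label{S2}

We write $\sim$ for equality in distribution and $(x,y)$ for the column vector obtained by stacking $x$ on $y$.

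\begin{definition}\label{Dscatter}
A scatter functional assigns to the distribution of a random vector $z$ a symmetric positive semi-definite matrix $V(z)$ in such a way that, whenever $V(z)$ exists,
\[
V(Az+b)=AV(z)A^T
\]
for all nonsingular matrices $A$ and all vectors $b$.
\end{definition}

No moments or densities are assumed. Reordering the components of $z$ only reorders the rows and columns of $V(z)$, and we do so freely. For $z=(x,y)$, denote the blocks of $V(z)$ by $V_{xx}$, $V_{xy}$, $V_{yx}$ and $V_{yy}$. We write $C(x,y)$ for the upper right block $V_{xy}$ when its arguments are to be varied.

\begin{lemma}\label{Lid}
If $V$ exists at $(x,y)$, then for every conformable matrix $B$ and vector $c$,
\begin{equation}\label{id}
C(x,\;c+B^Tx\pm y)=V_{xx}B\pm V_{xy}.
\end{equation}
\end{lemma}

\section{Independence}\label{S3}

\subsection{Block independence and symmetrization}

\begin{definition}
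A scatter functional $V$ has the block independence property if, for every $z=(z_1,\ldots,z_k)$ with mutually independent subvectors at which it exists, $V(z)$ is block diagonal with respect to this partition.
\end{definition}

Call a subvector $y$ symmetric if $y\sim 2\mu-y$ for some vector $\mu$. Given enough symmetric blocks, no condition on $V$ is required.

\begin{theorem}\label{Tblock}
Let $z=(z_1,\ldots,z_k)$ have mutually independent blocks, at most one of which is not symmetric. Then every scatter functional that exists at $z$ is block diagonal there.
\end{theorem}

This is Theorem 2 of \citet{NT}, and blocks of size one give their Theorem 1. Symmetry can always be produced by taking differences. Let $z'$ be an independent copy of $z$, and define the \emph{symmetrized} functional by $V_{sym}(z)=V(z-z')$. It is again a scatter functional, since $(Az+b)-(Az'+b)=A(z-z')$.

\begin{corollary}\label{Csym}
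For every scatter functional $V$, the functional $V_{sym}$ has the block independence property.
\end{corollary}

\subsection{Two counterexamples}

The examples in this subsection explain the form of the argument, and no other proof depends on them. The first shows that Theorem \ref{Tblock} cannot be proved without some change of orientation, such as the minus sign in (\ref{id}).

\begin{proposition}\label{Prefl}
Theorem \ref{Tblock} becomes false, already for two scalar blocks, if Definition \ref{Dscatter} is imposed only for matrices with $\det A>0$.
\end{proposition}

The second shows that it would lose generality to treat only symmetrized functionals in the sections below. For $z$ with finite third moments and nonsingular $\Sigma=\cov(z)$, let $w$ and $w'$ be independent copies of $z-E(z)$, and put
\[
K(z)=E\left\{(w^T\Sigma^{-1}w')^2\,w\,w'^T\right\}.
\]
For standardized $z$ this is the Gram matrix of the third moment matrix studied by \citet{Lop}. Third cumulant matrices, and their diagonality under independence, are also used by \citet{VNO}.

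\begin{proposition}\label{Pthird}
The scatter functional $\cov+K$ has the block independence property, but it is not determined by the distribution of $z-z'$.
\end{proposition}

\citet{NT} conjectured that the independence properties are confined to functionals of pairwise differences. Read as a statement about the distribution of $z-z'$, the conjecture is therefore false. Since $K$ is not robust, this does not affect their practical advice.

\section{Independent components analysis}\label{S4}

Suppose $x=As$, where $A$ is nonsingular and $s$ has independent components. Let $V_1$ and $V_2$ be symmetrized scatter functionals that exist at $x$, with $V_1(x)$ nonsingular. By Corollary \ref{Csym}, $V_i(x)=AD_iA^T$ with $D_i=V_i(s)$ diagonal. Thus $V_1(x)^{-1/2}AD_1^{1/2}$ is orthogonal, and whitening with $V_1$ recovers the rescaled signal up to an orthogonal transformation. Moreover,
\[
V_1(x)^{-1}V_2(x)\,A^{-T}=A^{-T}\,D_1^{-1}D_2 .
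\]
If the diagonal entries of $D_1^{-1}D_2$ are distinct, the eigenvectors of $V_1(x)^{-1}V_2(x)$ therefore give the rows of $A^{-1}$ up to order and scale. This is the method of \citet{OSE}.

\section{Observational regression}\label{S5}

Consider the model
\begin{equation}\label{reg}
y=\alpha+\mathcal{B}^Tx+\epsilon,\qquad \epsilon \mbox{ independent of } x,
\end{equation}
in which $x$ and $y$ are random vectors of any dimensions. The plug-in slope $V_{xx}^{-1}V_{xy}$ goes back to \citet{MM}, and \citet{CVD} observed that it equals $\mathcal B$ when the errors are symmetric. Block independence allows arbitrary errors.

\begin{theorem}\label{Treg}
Suppose that (\ref{reg}) holds, and that $V$ has the block independence property and exists at $(x,y)$. Then $V$ satisfies the normal equations
\begin{equation}\label{normal}
V_{xy}-V_{xx}\mathcal{B}=0 .
\end{equation}
In particular, $V_{xx}^{-1}V_{xy}=\mathcal{B}$ if $V_{xx}$ is nonsingular.
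\end{theorem}

The last assertion is Theorem 3 of \citet{NT}.

\section{Graphical models}\label{S6}

Let $z=(u,v,x)$ with $u$ and $v$ scalar. The plug-in method omits the edge between $u$ and $v$ when $\{V(z)^{-1}\}_{12}=0$. Theorem 4 of \citet{NT} states that this happens when $V$ has the block independence property, $V(z)$ is nonsingular, and
\begin{equation}\label{graph}
u=a^Tx+\epsilon_u,\qquad v=b^Tx+\epsilon_v,\qquad x,\ \epsilon_u,\ \epsilon_v \mbox{ mutually independent}.
\end{equation}

For the covariance matrix it is classical that a column of the inverse lists, up to a factor, the coefficients in the regression of one variable on all the others \citep[see e.g.][]{Lau}. This fact underlies the neighborhood selection method of \citet{MB}. It depends only on the normal equations, so it carries over to $V$. We need only regard the first equation in (\ref{graph}) as a regression of $u$ on $(v,x)$ in which $v$ has coefficient zero.

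\begin{theorem}\label{Tgraph}
Suppose that $u=a^Tx+\epsilon_u$ with $\epsilon_u$ independent of $(v,x)$. Let $V$ have the block independence property, and let $V(z)$ exist and be nonsingular. Then the first column of $V(z)^{-1}$ is a multiple of $(1,0,-a)$. In particular, $\{V(z)^{-1}\}_{12}=0$.
\end{theorem}

Under (\ref{graph}), the vector $(v,x)$ is a function of $(\epsilon_v,x)$ and hence is independent of $\epsilon_u$. So Theorem \ref{Tgraph} contains their Theorem 4. It also shows that no model for $v$ is needed: the dependence of $v$ on $x$ may be nonlinear or heteroscedastic.

\section{Discussion}

By Corollary \ref{Csym}, Theorems \ref{Treg} and \ref{Tgraph} apply to every symmetrized scatter matrix, which completes the justification of the three plug-in methods. Once Lemma \ref{Lid} is available, block diagonality and regression each take one substitution, and the graphical result follows by reading (\ref{normal}) as a matrix-vector product.

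The proofs also cover shape functionals, for which the equation in Definition \ref{Dscatter} holds only up to a positive factor. The right side of (\ref{id}) then acquires such a factor. This does no harm, since we use only that a matrix vanishes if it equals a negative multiple of itself, or if a positive multiple of it vanishes.

Identity (\ref{id}) falls well short of full bilinearity, because it involves only nonsingular transformations of $(x,y)$. Under a continuity condition, equivariance for all linear maps characterizes the covariance matrix up to a constant \citep{Vir}.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma \ref{Lid}}
The map $(x,y)\mapsto(x,\,c+B^Tx\pm y)$ is affine and invertible, and its matrix has block rows $[\,I\ \ 0\,]$ and $[\,B^T\ \ {\pm I}\,]$. By Definition \ref{Dscatter}, the left side of (\ref{id}) is $[\,I\ \ 0\,]\,V(z)\,[\,B^T\ \ {\pm I}\,]^T=V_{xx}B\pm V_{xy}$. \qed

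\subsection*{Proof of Theorem \ref{Tblock}}
Let $y$ be a symmetric block and let $x$ collect the others. By independence $(x,y)\sim(x,2\mu-y)$, so (\ref{id}) gives $V_{xy}=C(x,2\mu-y)=-V_{xy}$, that is, $V_{xy}=0$. This covers every pair of distinct blocks, since one of the two is symmetric. \qed

\subsection*{Proof of Corollary \ref{Csym}}
The blocks $z_i-z_i'$ are mutually independent and satisfy $z_i-z_i'\sim z_i'-z_i$, so Theorem \ref{Tblock} applies to $z-z'$. \qed

\subsection*{Proof of Theorem \ref{Treg}}
By block independence and (\ref{id}), $0=C(x,\epsilon)=C(x,\,y-\alpha-\mathcal{B}^Tx)=V_{xy}-V_{xx}\mathcal{B}$. \qed

\subsection*{Proof of Theorem \ref{Tgraph}}
Put $d=(1,0,-a)$. The normal equations (\ref{normal}) for $u$ on $(v,x)$ say that all entries of $V(z)d$ after the first vanish. Thus $V(z)d=\lambda e_1$, where $e_1$ is the first unit vector, and $d=\lambda V(z)^{-1}e_1$. Since $d\neq0$, also $\lambda\ne0$. \qed

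\medskip
\noindent This completes the proof of the main result. It remains to verify the two counterexamples.

\subsection*{Proof of Proposition \ref{Prefl}}
Let $z_1$ be uniform on $\{-1,1\}$, and let $z_2$ be an independent Bernoulli variable with mean $1/3$. An affine bijection preserving the distribution of $z=(z_1,z_2)$ preserves the pair of atoms $(\pm1,0)$, each of mass $1/3$, and the pair $(\pm1,1)$, each of mass $1/6$. It therefore fixes the midpoints $(0,0)$ and $(0,1)$, and sends $(1,0)$ to $(\pm1,0)$. If its determinant is positive, it is the identity.

Consequently, among pairs $(A,b)$ with $\det A>0$, the distribution of $Az+b$ determines $(A,b)$. Fix a positive definite $M$ with $M_{12}\neq0$. Define $V(Az+b)=AMA^T$ on these distributions, and $V=\cov$ on all other bivariate distributions with second moments. Both classes are preserved by affine maps of positive determinant, and $V$ is equivariant under such maps on each. Yet $V(z)=M$ is not diagonal. \qed

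\subsection*{Proof of Proposition \ref{Pthird}}
The scalar $w^T\Sigma^{-1}w'$ is affine invariant, so $K$ is affine equivariant. With $t=\Sigma^{-1/2}w$, expanding the square gives
\[
K(z)=\sum_{j,l}m_{jl}m_{jl}^T,\qquad m_{jl}=E(t_jt_l\,w),
\]
which is symmetric and positive semi-definite. If $z$ has independent blocks, then $\Sigma$ and its symmetric inverse square root are block diagonal. Unless $i$, $j$ and $l$ lie in the same block, one factor in $t_jt_lw_i$ has mean zero and is independent of the other two. Hence each $m_{jl}$ is supported on at most one block, and $K(z)$ is block diagonal.

Now let $\xi$ and $\eta$ be independent standard exponential variables. Take the first component of $z$ to be either $\xi+\eta$ or $\xi-\eta$, and any other components to be independent standard normal. The distribution of $z-z'$ is the same in both cases. The first component has variance $2$, and third central moment $4$ or $0$ respectively. So the $(1,1)$ entry of $\cov+K$ is $2+(4/2)^2=6$ in the first case and $2$ in the second. \qed

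\end{document}
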